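# Learning Without Knowing When to Trust: Minimax Regret under a Hostile Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual social bandit, each action is scored by $M$ evaluators, up to $f$ of whom are biased in any given context, and the true reward is audited with probability $p$. The existing approach spends audits on learning where each evaluator is reliable. It pays $\sqrt{vT/p}$ in regret, where $v$ is the VC dimension of these trust regions. We show that the price of audits need not depend on $v$ or on the reward dimension $d$. For linear rewards, log-concave contexts, honest bias at most $\epsilon$, and a hostile majority ($f<M\le 2f$), the minimax regret is

$$
\min\Big\{T,\ \sqrt{dT/p},\ \sqrt{T/p}+T\delta\Big\},\qquad 
\delta=\min\Big\{\epsilon+\sqrt{\tfrac{d+v}{T}},\ \min_{f<k\le M}\Big[\epsilon^{1-f/k}+\big(\tfrac dT\big)^{\frac1{2k}}\Big]\Big\},
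$$

up to logarithmic factors, for fixed numbers of arms and evaluators. The evaluators therefore either remove the dimension from the audit cost or are worthless, and the formula locates the transition. They can remove it even when the trust regions are arbitrary sets and each context has only one honest evaluator. In that case we also give a polynomial-time algorithm, which keeps the optimal audit term and loses a factor $\mathrm{poly}(d)$ in the other term.

## 1 Introduction

An agent trained on human or model feedback sees many cheap opinions and few verified outcomes. Ghasemi and Crowley [1] observed that the value of an opinion depends on the context. An evaluator can be accurate on one kind of question and flattering on another, and the flatterers can outnumber the honest. They introduced the *Contextual Social Bandit* and proposed CESA-LinUCB, which fits a trust region for each evaluator from sparse audits. Their stated regret bound is

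$$
\tilde O\big(\sqrt{vT/p}+d\sqrt T+\epsilon T\big).
$$

This bound leaves open whether the evaluators reduce the need for oversight. An agent that ignores them already achieves regret $\tilde O(\sqrt{dT/p})$, and linear trust boundaries have $v=d+1$. The bound also gives nothing when the trust regions are too complex to learn.

We determine how many audits an untrusted panel can replace. The starting point is that a candidate reward can be tested without knowing who is honest. Among any $f+1$ reports $y_1,\dots,y_{f+1}$, one is honest. If $\epsilon=0$, the product $\prod_m(u-y_m)$ therefore has mean zero when $u$ is the true reward. A monic polynomial has few roots, and we show that few linear functions can pass this test across contexts. The panel thus produces a shortlist of constant size, and audits only have to choose from it.

**Contributions.**

1. **A lower bound in all five parameters (Section 3).** We show that liars can erase the low-order moments of the feedback, and that they can do so with trust regions of small VC dimension (Theorem 1).
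2. **A shortlist-and-audit algorithm (Section 4).** SLATE builds its shortlist from social feedback alone and never needs a trust label.
3. **A matching upper bound (Section 5).** Theorem 5 completes the minimax rate in $(T,d,v,p,\epsilon)$. It implies an all-or-nothing law for the number of audits. It also shows that unlearnable trust amplifies the tolerance $\epsilon$ to $\epsilon^{\alpha}$, where $\alpha$ is the honest fraction.
4. **A polynomial-time version (Section 5.4).** Linear programming suffices to obtain the dimension-free audit term for arbitrary trust regions (Theorem 7).

## 2 Related Work

**Social and corrupted bandits.** The closest work is [1], which extends the context-free trust weights of [2]. We keep its bias model and trust regions. Its analysis assumes that every audit labels every evaluator's trustworthiness with a constant advantage. We instead take an audit to be a noisy reward, and we assume log-concave contexts and at least one honest evaluator per context. The two sets of hypotheses are not nested. Corruption-robust bandits [3] charge for the total corruption, which here can be linear in $T$.

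**List-decodable and semi-verified learning.** Producing a list from untrusted data and selecting with trusted data is due to Charikar, Steinhardt and Valiant [4]. Our trust test adapts the overlap and anti-concentration argument of list-decodable regression [5, 6], whose error guarantees do not vanish at a fixed noise level. For Gaussian means with a constant inlier fraction, accuracy $\gamma$ requires lists of size $\exp(\Theta(1/\gamma^2))$ [7]. With covariate-dependent contamination of a minority of responses, the optimal regression error decays only logarithmically [8]. In our model the bound on corruption holds within every panel, which permits constant list size together with polynomial rates.

**Techniques.** Products that vanish when one unknown factor does appear in subspace clustering [9], learning with structured errors [10], and estimation with invalid instruments [11]. Our efficient algorithm combines linearization, as in [10], with prefix search in the style of Goldreich and Levin [12]. The lower bound uses moment matching, as for mixtures [13], and soft covering [14]. We also use minimum-distance selection [15] and the epoch schedule of [16].

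## 3 Problem Formulation

An instance has the following parts.

- Contexts $x_t$ are i.i.d. from an unknown log-concave law $\mu$ on $\mathbb R^d$, $d\ge2$. The law need not be centered or full-dimensional.
- There are $K\ge2$ arms, with latent rewards $R^*(x,a)=\langle\theta_a,x\rangle$ and $\mathbb E R^*(x,a)^2\le1$.
- There are $M$ evaluators, with arbitrary measurable biases $\beta_m(x,a)\in[-2,2]$.

**Definition 1 (Feedback and audits).** After playing $a_t$, the agent sees $y_{t,m}=R^*(x_t,a_t)+\beta_m(x_t,a_t)+\eta_{t,m}$ for every $m$. Independently, with probability $p\in(0,1]$, it also sees an audit $z_t=R^*(x_t,a_t)+\eta_{t,0}$. Given $(x_t,a_t)$, the noises are independent of each other and of the past. They are centered and 1-sub-Gaussian, with unknown laws that may depend on $(x_t,a_t,m)$.

**Definition 2 (Trust regions).** For $\epsilon\in[0,1/2]$, let $\mathcal T_m=\{x:\max_a|\beta_m(x,a)|\le\epsilon\}$. Every context lies outside at most $f$ of these regions, where $1\le f<M$. Every region belongs to a known class $\mathcal H$ of VC dimension at most $v\in\{1,2,\dots,\infty\}$.

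The minimax latent regret is

$$
\mathfrak R_T=\sup_{\mathcal H}\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\sum_{t\le T}\Big[\max_aR^*(x_t,a)-R^*(x_t,a_t)\Big].
$$

We fix $K,M,f$. Constants $c,C>0$ depend only on them and may change between lines. We take $T\ge3$, write $\ell=\log T$, and let $\tilde O$ hide a factor $\ell^C$. Define

$$
\delta_{\rm tr}(n)=\epsilon+\sqrt{\frac{d+v}{n}},\qquad \delta_k(n)=\epsilon^{1-f/k}+\Big(\frac dn\Big)^{\frac1{2k}}\quad(f<k\le M).
$$

Let $\delta(n)$ be the least of these quantities, and put

$$
\rho(n)=\min\Big\{\sqrt{\frac d{pn}},\ \frac1{\sqrt{pn}}+\delta(n)\Big\}.
$$

### 3.1 The Limits of Social Feedback

**Theorem 1 (Lower bound).** If $f<M\le2f$, then $\mathfrak R_T\ge c\,T\min\{1,\rho(T)\}/\sqrt\ell$.

The main ingredient is a strategy that makes a panel with true mean $u$ look almost like fair coins. We use the convention $0^0=1$.

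**Lemma 2 (Masking).** There is $c_0>0$ with the following property. Let $f\le k\le M$ and $|u|\le c_0\epsilon^{1-f/k}$. For each $f$-set $S\subset[M]$, one can choose a joint law of reports $y_S\in\{\pm1\}^S$ and signs $(\sigma_m)_{m\notin S}$ so that the following holds. Given these, draw the other reports independently from $\{\pm1\}$ with means $u+\epsilon\sigma_m$. Let $\Pi_{u,S}$ be the law of $y$, and let $\Pi_u$ be its average over uniform $S$. Then:

1. $|\Pi_{u,S}(y)/\Pi_u(y)-1|\le C|u|$ for all $y$ and $S$.
2. $\mathrm{KL}(\Pi_u\,\|\,\mathrm{Unif})\le C|u|^{2k+2}$, and $\Pi_u=\mathrm{Unif}$ if $k=M$.

*Proof.* Let $P_u$ be the product law on $\{\pm1\}^M$ with means $u$. Put $\psi_m=y_m/(1+uy_m)$ and $\psi^A=\prod_{m\in A}\psi_m$. Under $P_u$ the $\psi_m$ are independent, centered and bounded by 2. The uniform law has $P_u$-density

$$
\prod_m(1-u\psi_m)=\sum_{A\subset[M]}(-u)^{|A|}\psi^A. \tag{1}
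$$

Assign each $A$ with $1\le|A|\le k$ to one $f$-set $S(A)$ that contains $A$ or is contained in $A$. Relative to $P_u$ on $y_S$ and independent uniform signs, give $(y_S,\sigma)$ the density

$$
1+\binom Mf\sum_{A:\,S(A)=S}(-u)^{|A|}\,\psi^{A\cap S}\prod_{m\in A\setminus S}\frac{\sigma_m}{\epsilon}.
$$

If $\epsilon=0$, then either $k=f$ and no division occurs, or $u=0$ and we use the density 1. Each summand is centered. A summand with $|A|=j$ has magnitude at most $2^j|u|^j/\epsilon^{(j-f)_+}\le(2c_0)^j$, because $j(1-f/k)\ge(j-f)_+$. So this is a probability density when $c_0$ is small.

A report with mean $u+\epsilon\sigma_m$ has density $1+\epsilon\sigma_m\psi_m$. Multiplying by these factors and averaging over the signs gives

$$
\frac{d\Pi_{u,S}}{dP_u}=1+\binom Mf\sum_{A:\,S(A)=S}(-u)^{|A|}\psi^A=1+O(|u|).
$$

This proves the first claim. The average over $S$ is the sum (1) restricted to $|A|\le k$. It differs from (1) by $O(|u|^{k+1})$, and equals it if $k=M$. The second claim follows from $\mathrm{KL}\le\chi^2$. ∎

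*Proof of Theorem 1.*

**Construction.** Let $x=(\xi,\omega)$, with independent $\xi\sim N(0,I_{d-1})$ and $\omega\sim\mathrm{Unif}[0,1]$. Fix a small $\lambda$ and $s\in\{1,d-1\}$, and put $\Delta=\lambda/(6\sqrt\ell)$. Draw $\theta$ uniformly from $\{\pm\Delta/\sqrt s\}^s$, padded with zeros. Arm 1 has reward $u=\langle\theta,\xi\rangle$. For all other arms, the rewards, reports and audits are zero.

Let $\bar u=u\mathbf 1\{|u|\le\lambda\}$. Below we specify $\pm1$-valued reports in terms of $\bar u$, and the audit is $\pm1$-valued with mean $\bar u$. To obtain a valid instance, add the offset $u-\bar u$ to all of them. The bias of a report is then its mean before the offset, minus $\bar u$. With probability at least $0.99$, the offset vanishes in all $T$ rounds.

**From information to regret.** After each round, reveal the record $O_t$ (context, reports, and any audit) of arm 1, whichever arm was played. Consider the following condition.

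> $(\star)$ The law of $(\theta,O_1,\dots,O_T)$ is within total variation $0.1$ of a law with the same prior under which the records are i.i.d. $\mathsf P_\theta$ given $\theta$. Moreover, some $\mathsf P_0$ satisfies $T\,\mathrm{KL}(\mathsf P_\theta\|\mathsf P_0)\le s/50$ for all $\theta$.

Let $\pi_t(x)$ be the probability of playing arm 1 at $x$ given the past records. Put $b_t=\mathbb E_x[(2\pi_t(x)-1)\xi]$, so that $\|b_t\|_2\le1$. The expected regret in round $t$ is

$$
\tfrac12\big(\Delta\sqrt{2/\pi}-\mathbb E\langle\theta,b_t\rangle\big).
$$

For fixed $b$ in the unit ball, $\langle\theta,b\rangle$ is centered and $(\Delta/\sqrt s)$-sub-Gaussian. The Donsker–Varadhan inequality therefore gives $\mathbb E\langle\theta,b_t\rangle\le\Delta\sqrt{2I(\theta;b_t)/s}$ [17]. Under the i.i.d. law in $(\star)$, this is at most $0.2\Delta$. Returning to the true law adds at most $0.2\Delta$. Hence $(\star)$ forces regret at least $T\Delta/6$.

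We verify $(\star)$ in four cases. Under $\mathsf P_0$ audits will be fair coins, so they contribute at most $p\lambda^2$ to the divergence. Write $a=\sqrt{d/(pT)}$.

**Case A: two camps.** Take $s=1$ and $\lambda=c\min\{1,(pT)^{-1/2}\}$. Then $\bar u=\pm u_0$ for a known function $u_0$. The first $f$ evaluators report independently with mean $u_0$, and the others with mean $-u_0$. Both camps have at most $f$ members. The trust regions lie in $\{\mathbb R^d,\{2|u_0|\le\epsilon\}\}$, a class of VC dimension at most one. The law of the reports does not depend on $\theta$, so $(\star)$ holds.

**Case B: no bias.** Take $s=d-1$ and $\lambda=c\min\{1,\sqrt{d/T}\}$. All reports are independent with mean $\bar u$. The divergence from fair coins is at most $(M+1)\lambda^2$, so $(\star)$ holds.

**Case C: tolerated bias.** Take $s=d-1$ and $\lambda=c\min\{a,\epsilon\}$. All reports are fair coins. Every trust region is $\mathbb R^d$, only audits carry information, and $(\star)$ holds.

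**Case D: moving liars.** Suppose $v$ exceeds a large constant $v_0$. We may assume that $v$ is finite, since $v\ge\max\{T,v_0\}$ already gives the largest value of $\lambda$ below. Take $s=d-1$ and

$$
\lambda=c\min\Big\{1,\ a,\ \sqrt{v/T},\ \min_{f<j\le M}\delta_j(T)\Big\}.
$$

Let $k\in[f,M]$ be the largest integer with $\lambda\le2c\,\epsilon^{1-f/k}$. If $k<M$, then maximality and $\lambda\le c\,\delta_{k+1}(T)$ give $\lambda\le2c(d/T)^{1/(2k+2)}$. Let $\mathsf P_\theta$ draw its reports from $\Pi_{\bar u}$. By Lemma 2, its divergence from fair coins satisfies $T\,\mathrm{KL}\le Cc^2d\le s/50$.

It remains to imitate $\mathsf P_\theta$ using deterministic biases and a small class $\mathcal H$. Split the range of $\omega$ into $100T^2$ equal bins. Draw a codebook of $W=\lfloor2^v/M\rfloor$ independent patterns, each of which assigns an independent uniform $f$-set to every bin. A pattern determines $M$ regions, the $m$-th being the union of the bins whose set omits $m$. Let $\mathcal H$ consist of all these regions. Then $|\mathcal H|\le2^v$, so its VC dimension is at most $v$.

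An instance is specified by $\theta$, a uniformly chosen pattern, and an independent uniform seed for each bin. In a bin with set $S$, use the seed to generate $(y_S,\sigma)$ from the law in Lemma 2 with parameter $\bar u(x)$. Given the seeds, the liars report deterministic values, and their biases have magnitude in $[1-\lambda,1+\lambda]$. The other evaluators report independently with biases $\epsilon\sigma_m$. So the instance is valid, and its trust regions are those of the pattern.

With probability at least $0.99$, the $T$ contexts fall in distinct bins. Condition on such contexts and on $\theta$, and average over the seeds and the chosen pattern. The density of the reports relative to $\bigotimes_t\Pi_{\bar u_t}$ is then $W^{-1}\sum_iL_i$, where

$$
L_i=\prod_t\frac{\Pi_{\bar u_t,S_{i,t}}(y_t)}{\Pi_{\bar u_t}(y_t)}
$$

and $S_{i,t}$ is the set that pattern $i$ assigns to the bin of $x_t$. For fixed reports and a random codebook, the $L_i$ are i.i.d. with mean 1. By Lemma 2, their second moment is at most $(1+C\lambda^2)^T\le e^{Cc^2v}$. Hence

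$$
\mathbb E\Big|W^{-1}\sum_iL_i-1\Big|\le\big(e^{Cc^2v}/W\big)^{1/2}\le0.01.
$$

After averaging over $\theta$ and the contexts, some fixed codebook has total variation error at most $0.01$. Adding the probabilities of a bin collision and of a nonzero offset proves $(\star)$.

**Combining the cases.** Since $\delta_{\rm tr}(T)\le\sqrt{d/T}+\epsilon+\sqrt{v/T}$, the four values of $\lambda$ sum to at least $c\min\{1,\rho(T)\}$. If $v\le v_0$, the value in Case B dominates that in Case D up to a constant. Taking the best case proves the theorem. ∎

**Interpretation.** Case A is the ambiguity created by a hostile majority. It concerns a single bit, so its cost involves neither $d$ nor $v$. Case D hides the whole parameter vector, but only below a scale set by $T$, $v$ and $\epsilon$. The rest of the paper shows that there is no further obstruction.

## 4 Methodology: SLATE

SLATE stands for **S**ocial **L**ist-decoding with **A**udit **T**ie-breaking and **E**limination. Its core estimates the reward $r$ of one arm from $n$ i.i.d. records with a log-concave context law $\nu$. A *candidate* is an affine function $g$, and $\|g\|$ denotes its $L^2(\nu)$ norm. We write $\hat{\mathbb E}$ for the average over the first half of the records, and $\hat{\mathbb E}'$ for the average over the audited records in the second half. The constants $C_1,C_2,C_3$ are chosen sufficiently large, in that order.

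**Product test of order $k$.** Let $Q(u;y)=\prod_{m\le k}(u-y_m)$. For candidates $g_0,\dots,g_k$ and $h>0$, define the weight

$$
w(x)=\mathbf 1\Big\{\min_{i\ne j}|g_i(x)-g_j(x)|\ge h\Big\}\prod_{i=1}^k\frac h{g_0(x)-g_i(x)}\ \in[-1,1].
$$

Call $g_0$ *plausible* if $|\hat{\mathbb E}[w(x)Q(g_0(x);y)]|\le\ell^{C_1}\delta_k(n)^k$ for all $g_1,\dots,g_k$ and $h$.

**Trust test.** Call $g$ *plausible* if some $H_1,\dots,H_{f+1}\in\mathcal H$ cover the sampled contexts and satisfy

$$
\big|\hat{\mathbb E}\big[(y_m-g(x))\,\mathbf 1\{x\in H_m\cap H,\ g'(x)>0\}\big]\big|\le\ell^{C_1}\delta_{\rm tr}(n)
$$

for all $m\le f+1$, all $H\in\mathcal H$ and all candidates $g'$.

**Shortlisting.** Use the test whose rate attains $\delta(n)$. Measure the distance between $g$ and $g'$ by the empirical median of $|g-g'|$. Let $\mathcal L$ be a maximal family of plausible candidates whose pairwise distances exceed $\ell^{C_2}\delta(n)$.

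**Audit tie-breaking.** Return the $g\in\mathcal L$ that minimizes the score

$$
\max_{g',g''\in\mathcal L}\big|\hat{\mathbb E}'[(z-g(x))\operatorname{sign}(g'(x)-g''(x))]\big|.
$$

If the first branch attains the minimum defining $\rho(n)$, ignore the evaluators instead. Apply the trust test and shortlisting to the audited records, treating the audit as a single evaluator with $f=\epsilon=v=0$, and return a member of the list. Whenever the procedure is undefined, return 0.

**Algorithm 1 (SLATE).**

1. Start with the single cell $\mathbb R^d$, in which all arms are active.
2. For $j=1,2,\dots$, run an epoch of $n_j=\lceil T^{1-2^{-j}}\rceil$ rounds. In each round, play a uniformly random active arm of the cell containing $x_t$.
3. At the end of the epoch, let $n_G$ be the least number of records that an active arm collected in cell $G$ during the epoch. Put $e_G=\ell^{C_3+2}\rho(n_G)$, with $\rho(0)=\infty$.
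4. In each cell with $e_G\le1$, compute an estimate $\hat r_a$ for each active arm from its first $n_G$ records there. Split $G$ according to which of the inequalities $\hat r_a(x)<\hat r_b(x)-2e_G$ hold. In each piece, deactivate every arm $a$ for which one of them holds.

The cells remain convex, so the estimator always receives log-concave contexts.

## 5 Theoretical Analysis

This section allows any $M>f$. We may assume that $T$ is large. "With high probability" means with probability at least $1-T^{-A}$, for any prescribed constant $A$. We adopt the usual measurability conventions for empirical processes.

### 5.1 Standard Tools

**(F1) Log-concavity** [18, 19]. Conditioning a log-concave law on a convex set preserves log-concavity. For affine $g$ with $\|g\|>0$ and for $s>0$,

$$
\nu(|g|\le s\|g\|)\le Cs,\qquad \nu(|g|\ge s\|g\|)\le2e^{-cs}.
$$

**(F2) Uniform convergence.** Let $Z$ be a function of one record, with $(\mathbb E|Z|^q)^{1/q}\le(Cq)^C$ for all $q\ge1$. For $n\le T$ and a class $\mathcal S$ of VC dimension at most $V\ge1$, with high probability,

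$$
\sup_{S\in\mathcal S}|(\hat{\mathbb E}-\mathbb E)[Z\mathbf 1_S]|\le\ell^C\sqrt{V/n}.
$$

This is the VC inequality applied after truncating $Z$ at $\ell^C$. By integrating over levels, it extends to $[-1,1]$-valued weights whose superlevel sets lie in $\mathcal S$.

**(F3) VC bounds** [20]. A class defined by a fixed Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$, with $O(d)$ real parameters, has VC dimension $O(d)$. Intersections from $O(1)$ classes have VC dimension at most a constant times the sum of their dimensions.

### 5.2 Shortlists from Social Feedback

**Lemma 3 (Few rewards are plausible).** If $d\ell^{C}\le n\le T$, then with high probability $|\mathcal L|\le M$, and some $g^\circ\in\mathcal L$ satisfies $\|g^\circ-r\|\le C\ell^{C_2}\delta(n)$.

*Proof.* Apply (F1)–(F3) to slabs. With high probability, the empirical median of $|g|$ lies in $[c\|g\|,C\|g\|]$ for every $g$. Also, the empirical mass of $\{|g|<c\|g\|\}$ is at most $(M+1)^{-2}$. Hence, for any family of at most $M+1$ candidates, the choice $h=c\min_{i\ne j}\|g_i-g_j\|$ gives

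$$
\hat{\mathbb E}\,\mathbf 1\Big\{\min_{i\ne j}|g_i(x)-g_j(x)|\ge h\Big\}\ge\tfrac12. \tag{2}
$$

**Case 1 (Product test).** At least $k-f$ of the first $k$ evaluators are honest at $x$. By independence,

$$
|\mathbb E[Q(r(x);y)\mid x]|=\prod_{m\le k}|\beta_m|\le2^f\epsilon^{k-f}. \tag{3}
$$

By (F3), the superlevel sets of the weights have VC dimension $O(d)$. Since $\delta_k^k\ge\epsilon^{k-f}+\sqrt{d/n}$, (F2) shows that $r$ is plausible with high probability.

Now suppose that $g_0,\dots,g_k$ are plausible and $h>0$. For every $y$, the polynomial $Q(\cdot\,;y)$ is monic of degree $k$. Lagrange interpolation at distinct points $u_0,\dots,u_k$ gives

$$
\sum_{j=0}^k\frac{Q(u_j;y)}{\prod_{i\ne j}(u_j-u_i)}=1.
$$

Set $u_j=g_j(x)$, multiply by $h^k$ times the indicator in (2), and average. Each term on the left is bounded by the plausibility of $g_j$. Therefore $h^k/2\le(k+1)\ell^{C_1}\delta_k^k$. So among any $k+1$ plausible candidates, two are within $C\ell^{C_1}\delta_k$ in norm.

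**Case 2 (Trust test).** By (F2) and (F3), with high probability $r$ is plausible with witnesses $H_m=\mathcal T_m$. Let $g_0,\dots,g_{f+1}$ be plausible, with witnesses $H^i_m$. Apply the tests for $g_i$ and $g_j$ on $H_m^i\cap H_m^j$, with $g'=\pm(g_i-g_j)$, and subtract. This gives

$$
\hat{\mathbb E}\big[|g_i-g_j|\,\mathbf 1_{H^i_m\cap H^j_m}\big]\le4\ell^{C_1}\delta_{\rm tr}.
$$

There are $f+2$ candidates and $f+1$ evaluators, so every sampled context lies in some $H_m^i\cap H_m^j$ with $i\ne j$. Summing over $i,j,m$ and using (2) gives $h\le C\ell^{C_1}\delta_{\rm tr}$.

For large $C_2$, the list therefore has at most $k$ members in Case 1 and at most $f+1$ in Case 2. Since $r$ is plausible, maximality provides $g^\circ$. ∎

**Proposition 4 (Estimation).** If $n\le T$ and $\ell^{C_3}\rho(n)\le1$, then with high probability the estimator satisfies $\|\hat r-r\|\le\ell^{C_3}\rho(n)$.

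*Proof.* Suppose the first branch attains $\rho(n)$. With high probability there are at least $pn/2\ge d\ell^C$ audits. Case 2 above, with $f=0$, gives a list with one member, whose error is $\tilde O(\sqrt{d/(pn)})$.

Otherwise, the hypothesis ensures that Lemma 3 applies, that $\|g^\circ-r\|\le1$, and that with high probability the second half contains at least $pn/4\ge\ell^C$ audits. These are independent of $\mathcal L$. By (F2) and a union bound, the score of $g^\circ$ is at most $\|g^\circ-r\|+\ell^C/\sqrt{pn}$. Using the test function $\operatorname{sign}(\hat r-g^\circ)$ in both scores gives

$$
\hat{\mathbb E}'|\hat r-g^\circ|\le\operatorname{score}(\hat r)+\operatorname{score}(g^\circ)\le2\operatorname{score}(g^\circ).
$$

By (F1) and Hoeffding's inequality, $\hat{\mathbb E}'|g-g^\circ|\ge c\|g-g^\circ\|$ for all $g\in\mathcal L$ with high probability. The triangle inequality completes the proof. ∎

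The selection argument works unchanged for any list of size at most $T$.

### 5.3 Regret Bound

**Theorem 5 (Upper bound).** For every $M>f$, the expected latent regret of SLATE is $\tilde O(T\min\{1,\rho(T)\})$.

*Proof.* The bound $O(T)$ follows from $\mathbb ER^*(x,a)^2\le1$. For the other bound we use three properties of the rate:

$$
\rho(n)\text{ is nonincreasing},\qquad \sqrt n\,\rho(n)\text{ is nondecreasing},\qquad \sqrt n\,\rho(n)\ge1. \tag{4}
$$

**Step 1: The good event.** There are at most $J=\lceil\log_2\log_2T\rceil+1$ epochs, and hence at most $2^{K^2J}\le\ell^C$ cells. Condition on the earlier epochs and on the sequence of cells and arms in epoch $j$. The records of each arm in cell $G$ are then i.i.d., with context law $\mu(\cdot\mid G)$. So with high probability all estimates satisfy Proposition 4. By a Chernoff bound, we also have $n_G\ge n_j\mu(G)/(2K)$ whenever $n_j\mu(G)\ge\ell^2$. Failure of these events contributes $O(1)$ to the expected regret.

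**Step 2: Surviving arms.** Call $x$ exceptional if $\max_a|R^*(x,a)|>\ell^2$, or if an estimate made so far for a cell $G\ni x$ errs at $x$ by more than $e_G$. By (F1), the exceptional contexts have measure at most $T^{-4}$. By Cauchy–Schwarz, they contribute $O(1)$ regret in total.

At any other context, an optimal arm is never deactivated. After a cell $G$ is split, every surviving arm therefore has gap at most $4e_G$. Apart from the contributions already counted, a round of epoch $j+1$ costs at most

$$
4\ell^2\sum_G\mu(G)\min\{1,e_G\},
$$

where the sum runs over the cells of epoch $j$.

**Step 3: Combine.** By (4),

$$
\min\{1,e_G\}\le\ell^C\rho(T)\sqrt{\frac T{n_j\mu(G)}}.
$$

For $n_j\mu(G)\ge\ell^2$ this follows from Step 1, and otherwise the right side is at least 1. Summing over cells, a round of epoch $j+1$ costs $\tilde O(\rho(T)\sqrt{T/n_j})$. Since $n_{j+1}\le2\sqrt{Tn_j}$, the epoch costs $\tilde O(T\rho(T))$. The first epoch costs $O(\sqrt T)\le O(T\rho(T))$. Summing over epochs proves the theorem. ∎

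**Tightness.** Theorems 1 and 5 give $\mathfrak R_T=\tilde\Theta(T\min\{1,\rho(T)\})$ for $f<M\le2f$. In particular, SLATE always achieves

$$
\tilde O\big(\sqrt{T/p}+\sqrt{(d+v)T}+\epsilon T\big),
$$

in which neither $d$ nor $v$ is divided by $p$. Substituting into the rate gives two further consequences.

**Corollary 6 (The value of a hostile panel).** Let $f<M\le2f$, and let $N=pT$ be the expected number of audits. The following hold up to factors $\ell^C$.

1. *All or nothing.* Let $\epsilon=0$, fix a small target average regret $\gamma$, and put $T^*=\min\{(d+v)/\gamma^2,\ d/\gamma^{2f+2}\}$. For $T$ above $T^*$, about $1/\gamma^2$ audits are necessary and sufficient. For $T$ below $T^*$, about $d/\gamma^2$ audits are necessary, as many as with no evaluators.
2. *Tolerance amplification.* Let $v=\infty$, $\epsilon>0$, $\alpha=1-f/M$ and $T\ge d\,\epsilon^{-2(M-f)}$. The minimax average regret is $\min\{1,\ \sqrt{d/N},\ N^{-1/2}+\epsilon^\alpha\}$.

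### 5.4 Polynomial Time

The tests of Section 4 search over all candidates. We now replace the product test by linear programs.

**Theorem 7 (Efficient shortlisting).** For every $M>f$ and arbitrary trust regions, there is an algorithm with expected regret

$$
\tilde O\Big(\sqrt{T/p}+d^C\,T\min_{f<k\le M}\delta_k(T)\Big).
$$

It uses $\mathrm{poly}(d,T)$ arithmetic operations and solves $\mathrm{poly}(d,T)$ linear programs of size $\mathrm{poly}(d)$.

*Proof.* Fix $k$, and suppose that $(d\ell)^{C'}\delta_k(n)\le1$ for a large constant $C'$. In particular, $n\ge(d\ell)^{C'}$. We construct a list of size $\ell^C$ that, with high probability, contains a candidate within $(d\ell)^C\delta_k(n)$ of $r$. This suffices. The selection step of Proposition 4 and the proof of Theorem 5 then apply with the rate $(pn)^{-1/2}+d^C\min_k\delta_k(n)$, which satisfies (4). We abort an estimate if any size bound below is exceeded.

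Put $D=k(k+1)/2$. For a polynomial $V$, let $|V|_\infty$ be the largest magnitude of a coefficient.

**Step 1: Values control coefficients.** Use a separate part of the sample to choose affine coordinates $x_1,\dots,x_{d'}$ on the affine hull of $\nu$. By (F2), applied to first and second moments, we can arrange that the mean has norm at most $0.01$ and the covariance has spectrum in $[0.9,1.1]$. We claim that, with high probability,

$$
|V|_\infty^2\le d^C\,\hat{\mathbb E}[V(x)^2]\qquad\text{whenever }\deg V\le D. \tag{5}
$$

An isotropic log-concave density in dimension at most $d$ is at least $e^{-Cd}$ times its maximum throughout the centered ball of radius $1/9$ [21, Theorem 5.14]. So the density $q$ of $\nu$ satisfies $q(b)\ge e^{-Cd}\sup q$ for $\|b\|_2\le1/20$. For $0\le t\le1/(2d)$, log-concavity then gives $q((1-t)x+tb)\ge c\,q(x)$. A change of variables yields

$$
\mathbb E\,V((1-t)x+tb)^2\le C\,\mathbb EV(x)^2.
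$$

The function $V((1-t)x+tb)$ is a polynomial of degree at most $D$ in $t$. Extrapolating from $D+1$ equally spaced values of $t$ to $t=1$ gives $|V(b)|\le Cd^D\|V\|$. Each monomial involves at most $D$ variables, so restricting to those variables gives $|V|_\infty\le Cd^D\|V\|$. Finally, all moments of degree at most $2D$ are estimated to within $\ell^C/\sqrt n$. This proves (5).

**Step 2: Linearization.** Add the coordinate $x_0=1$. Given a center $g$ and a radius $R$, consider the box of candidates $g+R\langle\phi,x\rangle$ with $\|\phi\|_\infty\le1$. For each monomial $w(x)$ of degree at most $2D$, put

$$
F_w(\phi)=R^{-k}\,\hat{\mathbb E}\big[w(x)\,Q(g(x)+R\langle\phi,x\rangle;y)\big].
$$

If $r$ lies in the box with parameter $\phi^*$, then (3) and (F2) give $|F_w(\phi^*)|\le\zeta:=\ell^C(\delta_k/R)^k$. One high-probability event ensures this for all $g$ and $R$.

A *pseudo-point* is a linear functional $L$ on polynomials in $\phi$ of degree at most $k$ such that $L1=1$, $|L\phi^\kappa|\le1$ for all monomials $\phi^\kappa$, and $|LF_w|\le\zeta$ for all $w$. Let $I$ be a set of coordinates. Call $u\in[-1,1]^I$ *$\tau$-feasible* if some pseudo-point satisfies $|L\phi^\kappa-u^\kappa|\le k\tau$ for all monomials supported in $I$. Deciding this is a linear program of size $d^C$. If $\|u-\phi_I^*\|_\infty\le\tau$, then evaluation at $\phi^*$ shows that $u$ is $\tau$-feasible.

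**Step 3: Few partial assignments are feasible.** Set $\tau_0=d^C\zeta$ with $C$ large. We claim that for $\tau\ge\tau_0$,

$$
\text{among any }k+1\ \tau\text{-feasible vectors in }[-1,1]^I,\text{ two are within }C\tau^{1/D}\text{ in sup norm}. \tag{6}
$$

Let $u^0,\dots,u^k$ have witnesses $L_0,\dots,L_k$, and define

$$
V(x)=\det\big(L_j\langle\phi,x\rangle^i\big)_{j,i=0}^k.
$$

This polynomial is homogeneous of degree $D$ in $(x_0,\dots,x_{d'})$, so setting $x_0=1$ preserves its coefficients. The polynomial $t\mapsto R^{-k}Q(g(x)+Rt;y)$ is monic of degree $k$. Column operations, followed by expansion along the last column, give

$$
V(x)=\sum_jV_j(x)\,R^{-k}L_j\big[Q(g(x)+R\langle\phi,x\rangle;y)\big],
$$

where the cofactors satisfy $\deg V_j\le D$ and $|V_j|_\infty\le C$. Multiply by $V(x)$, expand $VV_j$ into monomials, and average. The constraints on $L_j$ give $\hat{\mathbb E}V^2\le d^C|V|_\infty\zeta$. By (5), $|V|_\infty\le\tau_0$.

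Now set the variables outside $I$ to zero in the homogeneous polynomial $V$. Each remaining coefficient is within $C\tau$ of the corresponding coefficient of the Vandermonde determinant

$$
\prod_{i<j}\langle u^j-u^i,x_I\rangle.
$$

This product has a coefficient of magnitude at least $c\prod_{i<j}\|u^j-u^i\|_\infty$. To see this, keep one maximizing coordinate for each factor, normalize the factors, and use compactness in dimension at most $D$. Hence $\prod_{i<j}\|u^j-u^i\|_\infty\le C\tau$, which proves (6). This argument does not require $r$ to lie in the box.

**Step 4: Shrinking a box.** Define $\tau_{j+1}=C_*\tau_j^{1/D}$, where $C_*\ge2$ is at least four times the constant in (6). Assume that $\tau_k\le1$.

For each coordinate $i$, find the $\tau_0$-feasible points of a $\tau_0$-grid of $[-1,1]$. Let $B_i$ be a maximal subset with pairwise distances above $\tau_1/4$. By (6), $|B_i|\le k$. Start at level $j=1$. While two points of $B_i$ are within $\tau_{j+1}/4$, delete one of them and increase $j$ by one.

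This ends at a level $j\le k$, with the points of $B_i$ more than $\tau_{j+1}/4$ apart. If $r$ lies in the box, one of them is within $\tau_j$ of $\phi_i^*$. This follows by induction from $\tau_j+\tau_{j+1}/4\le\tau_{j+1}$.

Let $I_j$ be the set of coordinates that end at level $j$. Build vectors in $\prod_{i\in I_j}B_i$ one coordinate at a time, keeping only the $\tau_j$-feasible prefixes. Distinct prefixes are more than $\tau_{j+1}/4$ apart, so by (6) at most $k$ survive at each stage. Combining the levels gives at most $k^k$ vectors. If $r$ lies in the box, one of them is within $\tau_k$ of $\phi^*$.

**Step 5: Iteration.** There is $R_\infty=(d\ell)^C\delta_k(n)$ such that $\tau_k\le(R_\infty/R)^{\chi}$, where $\chi=k/D^k\in(0,1)$. Thus Step 4 replaces a box of radius $R\ge R_\infty$ by at most $k^k$ boxes of radius $R^{1-\chi}R_\infty^{\chi}$, and it does not lose $r$.

Start from the least-squares fit $g$ of $y_1$. With high probability, $\hat{\mathbb E}(g-r)^2\le\hat{\mathbb E}(y_1-r)^2\le C$. By (5), we may therefore start with $R=d^C$. Each iteration multiplies $\log(R/R_\infty)$ by $1-\chi$. After $O(\log\log T)$ iterations, there are at most $\ell^C$ boxes, each of radius at most $2R_\infty$. Their centers form the required list. Every grid has $O(1/\tau_0)\le d^C\sqrt n$ points, which gives the stated running time. ∎

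### 5.5 Limitations

The numbers of arms and evaluators are fixed. The constants, the powers of $\log T$, and the degree of the polynomial running time all depend on them. We do not know whether the optimal dependence on $d$ is attainable in polynomial time, and we report no experiments.

Some regularity of the contexts is essential. On $d$ orthogonal contexts, the two-camp construction can be repeated independently, leaving $d$ signs for the audits to resolve. The product test also requires that liars cannot react to the current noise of honest evaluators.

The lower bound takes the worst class of a given VC dimension, so particular classes may be easier. It applies to noisy reward audits and does not cover an oracle that supplies trust labels.

## 6 Conclusion

We determined, up to logarithmic factors, the minimax regret of linear contextual social bandits with log-concave contexts and a hostile majority. Enough social feedback narrows the reward to a constant number of candidates, even when the agent cannot learn who is honest where. The complexity of the lies and the tolerance of the honest determine how accurate those candidates are. Audits then only choose among them, at a regret cost of $\tilde\Theta(\sqrt{T/p})$.
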